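\documentclass[envcountsame,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Counter Reachability Games on $\Z^2$ Are Decidable When the Objective Is a Large Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counter Reachability Games with a Large Objective}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a counter reachability game, two players move in a finite graph and add the labels of the edges to a vector of counters. With two counters that range over $\Z$, it is undecidable whether the first player can force the zero vector in a given location. We show that this becomes decidable when he only has to come close enough to zero. From any such two-dimensional game, one can compute a threshold $r_0$ and a Presburger formula that describes exactly, for all $r\ge r_0$, the winning configurations for the objective $[-r,r]^2$. The least distance to zero that he can force is a computable piecewise linear function of the initial vector, up to an additive constant. For labels in $\{-1,0,1\}^2$, it can be computed in exponential time up to an error that is polynomial in the number of locations. In dimension three, and under the VASS semantics in dimension two, there is a single game that is undecidable for every radius.
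\end{abstract}

\section{Introduction}

In a counter reachability game, Reacher and Opponent push a token along the edges of a finite graph. Each edge carries a vector of $\Z^d$, which is added to $d$ counters, and the owner of the current location selects the next edge. Reacher wants to visit a given location with given counter values. Reichert~\cite{Rei} compared three ways to treat a counter that is about to become negative:
\begin{itemize}
\item under the \emph{$\Z$ semantics}, it becomes negative;
\item under the \emph{VASS semantics}, the move is forbidden;
\item under the \emph{non-blocking VASS semantics}, it stops at zero.
\end{itemize}

Dimension one is well understood. Under the first two semantics, finding the winner is PSPACE-complete for labels in $\{-1,0,1\}$ \cite{BJK,Rei} and EXPSPACE-complete for binary labels \cite{Hun,JOS}. In dimension two, it is undecidable under the VASS semantics \cite{ABd,BJK} and under the $\Z$ semantics \cite{Rei}.

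Under the $\Z$ semantics, the counters are inspected only by the objective, and the undecidability proof needs this inspection to be exact. We ask what happens if Reacher only has to enter the box $[-r,r]^d$. No fixed radius helps, because the labels can be multiplied by $r+1$. We therefore let the radius be large compared to the game. A game might still magnify its counters by means of loops and so defeat every radius. We show that this is possible in dimension three and impossible in dimension two.

Let $\delta(q,x)$ be the least radius for which Reacher wins from the location $q$ and the vector $x$. Let $L$ be the number of locations times the largest norm of a label. Sections~3 and~4 concern arbitrary two-dimensional games under the $\Z$ semantics.

In Section~3, we compute $\delta(q,x)$ up to an additive error of $130L^5$, which does not depend on $x$ (Theorem~\ref{th:approx}). The tool is the non-blocking semantics. We offer it to Reacher along finitely many half-lines of the plane. This makes the game monotone, and we prove that it gives him only a bounded advantage, however long the play is.

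In Section~4, we prove that $\delta(q,\cdot)$ is within a constant of a computable, positively homogeneous, piecewise linear function (Theorem~\ref{th:shape}). We then obtain our main result (Theorem~\ref{th:main}): above a threshold that is computable from the game, the winning configurations are effectively definable in Presburger arithmetic, with the radius as a free variable. For these radii, the winner is decided exactly.

In Section~5, we show that the hypotheses are needed. In particular, in dimension three, $\delta$ cannot even be computed up to an error $\varepsilon\|x\|$, for some absolute constant $\varepsilon>0$ (Theorem~\ref{th:three}).

Earlier decidable games with several counters mostly have objectives of energy type, for which a larger counter always favours the same player; see \cite{BJK,AAH} and the recent study \cite{SZ}. The closest results to ours are the belt theorem for simulation between one-counter nets \cite{AC,JMS,HLMT,JOS} and the semilinearity of energy games on one-counter automata \cite{AAH}. Both start from monotonicity in at least one counter, which a box does not provide. Our joint moves are a form of the ``black-white vector travel'' of Jan\v{c}ar, Osi\v{c}ka and Sawa~\cite{JOS}. There is also an analogy with monotone growth models: some have limit shapes for large seeds \cite{GG}, and a subdivision of the directions similar to ours is used in \cite{BSU}. We know of no earlier decidability result that covers all games on $\Z^2$ with sufficiently large boxes as objectives.

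\section{Definitions}

We write $\|\cdot\|$ for the maximum norm, and $B_r=\{x\in\Z^d \mid \|x\|\le r\}$ for $r\in\N$.

A \emph{game} of dimension $d$ consists of a finite set $Q$ of \emph{locations}, each owned by Reacher or by Opponent, a finite set $E\subseteq Q\times\Z^d\times Q$ of \emph{edges}, and a location $q_f$. Every location has an outgoing edge. The game is \emph{short-ranged} if its labels are in $B_1$. In a \emph{configuration} $(q,x)\in Q\times\Z^d$, the owner of $q$ picks an edge $(q,v,q')$, and the play goes on from the \emph{successor} $(q',x+v)$. This is the $\Z$ semantics, which we use unless we say otherwise. The \emph{effect} of a path is the sum of its labels. For a set $X$ of configurations, let $X(q)=\{x\mid (q,x)\in X\}$.

Let $W_r$ be the set of configurations from which Reacher can force a visit to $\{q_f\}\times B_r$. Boxes with another centre reduce to this case by a translation. A set $X$ of configurations is \emph{Pre-closed} if it contains every Reacher configuration with some successor in $X$ and every Opponent configuration with all successors in $X$. As usual, $W_r$ is the least Pre-closed set that contains $\{q_f\}\times B_r$. We put
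\[
\delta(q,x)=\min\{r\in\N\mid (q,x)\in W_r\}\in\N\cup\{\infty\}.
\]

Let $L$ be $|Q|$ times the largest norm of a label, or $|Q|$ if all labels are zero. A path with at most $|Q|$ edges has its effect in $B_L$. Let $A$ be the set of locations from which Reacher can force a visit to $q_f$. Then $\delta(q,x)=\infty$ for $q\notin A$, and for $q\in A$ we have
\begin{equation}\label{eq:delta}
\delta(q,x)\le\|x\|+L,\qquad |\delta(q,x)-\delta(q,y)|\le\|x-y\|.
\end{equation}
Indeed, Reacher can force $q_f$ within $|Q|$ moves, and he can play from $y$ as he would from $x$.

\section{Approximation in dimension two}

In this section and the next one, we fix a game of dimension two and set
\[
m=2L^2,\qquad K=4m,\qquad R=10mL,\qquad C=130L^5 .
\]

\subsection{Sectors}

Let $U$ be the set of primitive vectors in $B_L$, so that $|U|\le 8L^2$. Two vectors of $U$ are \emph{adjacent} if they are consecutive in the circular order. The closed cone that they span is a \emph{sector}. When an ordered pair $(u,u')$ of adjacent vectors is fixed, we write every vector as $x=a(x)u+b(x)u'$.

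\begin{lemma}\label{lem:fan}
Adjacent vectors $u,u'$ form a basis of $\Z^2$. For $x\in\Z^2$:
\begin{enumerate}
\item $|a(x)|,|b(x)|\le 2L\|x\|$, which is at most $m$ if $x\in B_L$;
\item if $x\in B_L$, then $a(x)b(x)\le0$;
\item if $x$ is in the sector of $u$ and $u'$, then $\|x\|=a(x)\|u\|+b(x)\|u'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The interior of the sector contains no point of $B_L$, since such a point would give a vector of $U$ between $u$ and $u'$. Applied to $x$ and $-x$, this proves item~2. It also shows that the triangle $0,u,u'$ has no lattice point except its vertices, so $\det(u,u')=\pm1$ by Pick's formula. Cramer's rule gives item~1. As $U$ contains the eight vectors of norm $1$, the sector lies in an octant, on which the norm is linear.\qed
\end{proof}

Every $x\in\Z^2$ is thus uniquely a sum $\sum_{u\in U}x_u u$, where the \emph{coordinates} $x_u\in\N$ vanish except on at most two adjacent vectors. The map $x\mapsto x_u$ extends to a continuous map on $\R^2$ that is linear on every sector. Hence
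\begin{equation}\label{eq:lip}
|x_u-y_u|\le 2L\|x-y\|\quad\text{for all }x,y.
\end{equation}
We write $x\preceq x'$ if, for every $u\in U$, either $x_u=x'_u$ or $K\le x_u\le x'_u$. This implies $\|x\|\le\|x'\|$.

\subsection{A partially non-blocking game}

The \emph{relaxed game} of radius $r$ is played on the same graph, with the objective
\[
(\{q_f\}\times B_r)\ \cup\ (A\times B_R).
\]
After an edge with label $v$ has been picked at the vector $x$, by either player, Reacher chooses the next vector among the \emph{outcomes} of the edge. The vector $x+v$ is always an outcome. If $\|x\|>R$, write $x=au+bu'$ with $u,u'$ adjacent and $a\ge b\ge0$, and note that $a>K+m$. If $b\ge K>b+b(v)$, then the vectors
\[
x+v+ju',\qquad 0\le j\le K-b-b(v),
\]
are outcomes too. There is no other outcome. In words, a coordinate that falls below $K$ may be stopped at $K$, or anywhere between $K$ and its true value. We always have $j\le m$.

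Let $M_r$ be the set of configurations that Reacher wins in the relaxed game. The \emph{rank} of such a configuration is the least number of moves within which he can force the objective. Only locations of $A$ occur in $M_r$. The set $M_r$ is Pre-closed, so $W_r\subseteq M_r$.

The next lemma is modelled on the downward closure that Reichert~\cite{Rei} observed for zero-reachability on non-blocking VASS.

\begin{lemma}\label{lem:mono}
If $(q,x')\in M_r$ and $x\preceq x'$, then $(q,x)\in M_r$, and its rank is at most that of $(q,x')$.
\end{lemma}

\begin{proof}
We use induction on the rank of $(q,x')$. The claim is clear if this rank is zero or if $\|x\|\le R$. Otherwise, it suffices to show that for every label $v$ and every outcome $z'$ from $x'$, there is an outcome $z\preceq z'$ from $x$. Write $x=au+bu'$ with $a\ge b\ge0$, so that $a>K+m$.

If $b<K$, then $x'=x+su$ for some $s\ge0$, and $z'=x'+v$. Take $z=x+v$. By~\eqref{eq:lip} we have $z_u\ge K$, so $z\preceq z+su=z'$.

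If $b\ge K$, all outcomes from $x$ and $x'$ lie in the sector of $u$ and $u'$. We have $a(z')\ge a+a(v)\ge K$ and $b(z')\ge b+b(v)$. If $b+b(v)\ge K$, take $z=x+v$. Otherwise, take the outcome with $b(z)=\min(K,b(z'))$.\qed
\end{proof}

We will often play two strategies against each other. Let $X$ be Pre-closed, let $(q,y)\notin X$, and let $(q,x)\in M_r$ have positive rank. Then there are an edge $(q,v,q')$ and an outcome $x'$ from $x$ such that $(q',x')$ has smaller rank than $(q,x)$, and $(q',y+v)\notin X$. Indeed, at a Reacher location we take an edge that decreases the rank, and at an Opponent location we take an edge that avoids $X$. We call this a \emph{joint move}.

\subsection{Back to the $\Z$ semantics}

A \emph{conflict} is a triple $(q,x,y)$ with $(q,x)\in M_r$ and $(q,y)\notin W_{r+C}$. Its rank is the rank of $(q,x)$. By~\eqref{eq:delta}, every conflict satisfies
\begin{equation}\label{eq:far}
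\|y+e\|>r+15mL\quad\text{whenever }\|e\|\le 98L^5 .
\end{equation}
A joint move turns a conflict into one of smaller rank, but it may add a multiple of $u'$ to $x-y$. The following lemma removes this drift, and leaves no error in any other direction. The idea is that, by Lemma~\ref{lem:fan}, every simple cycle is useful either to $x$ alone or to $y$ alone.

\begin{lemma}\label{lem:catch}
Let $u,u'$ be adjacent, and let $(q_0,x_0,y_0)$ be a conflict such that $a(x_0)\ge0$ and $3m\le b(x_0)\le 4m$. Suppose that $e=x_0-y_0$ has norm at most $98L^5$. Then there is a conflict $(q,x,y)$ of no larger rank such that $x-y=e-ku'$ for an integer $k$ with $m<k\le 6m$.
\end{lemma}

\begin{proof}
We record a conflict $(q,x,y)$ as $[q,x,z]$, where $z=y+e$. We say that it is \emph{inside} if
\[
m\le b(x)\le4m,\qquad 0\le b(z)\le5m,\qquad 0\le a(z)\le a(x).
\]
The given conflict $[q_0,x_0,x_0]$ is inside. For an inside conflict, \eqref{eq:far} and Lemma~\ref{lem:fan} give $\|x\|\ge a(z)\|u\|>r+10mL$. Hence its rank is positive, and $a(z)>10m$.

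We alternate two operations, starting from the given conflict.
\begin{itemize}
\item \emph{Optimise.} Replace $x$ by a vector $\bar x\in M_r(q)$ of least rank subject to $m\le b(\bar x)\le4m$ and $a(\bar x)\ge a(x)$. Replace $z$ by a vector $\bar z$ that maximises $b(\bar z)-a(\bar z)$ subject to $(q,\bar z-e)\notin W_{r+C}$, to $0\le a(\bar z)\le a(z)$ and to $b(z)\le b(\bar z)\le5m$. The conflict remains inside.
\item \emph{Move.} Make a joint move, with label $v$. This adds $a(v)$ to both $a(x)$ and $a(z)$, and $x$ stays in the sector. If now $b(x)>K$, lower $b(x)$ to $K=4m$, as Lemma~\ref{lem:mono} permits.
\end{itemize}
We stop as soon as a move produces a conflict that is not inside.

We claim that this happens within $|Q|$ moves. Otherwise, we meet two optimised conflicts $[q,x_1,z_1]$ and, later, $[q,x_2,z_2]$, such that the labels between them sum to some $c\in B_L$. The second has smaller rank, and
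\[
a(x_2)\ge a(x_1)+a(c),\quad a(z_2)\le a(z_1)+a(c),\quad b(z_2)\ge b(z_1)+b(c).
\]
If $a(c)\ge0$, then $x_2$ contradicts the choice of $x_1$. If $a(c)<0$, then $b(c)\ge0$ by Lemma~\ref{lem:fan}, and $z_2$ contradicts the choice of $z_1$. The claim follows.

Let $[q,x,z]$ be the last conflict. Optimising never lowers $b(z)$, and the labels sum to a vector of $B_L$, so $b(z)\ge2m$. As the previous conflict was inside, we also have $b(z)\le 6m$, $0\le b(x)\le4m$ and $a(x)\ge a(z)>9m$. We therefore stopped because $b(x)<m$ or $b(z)>5m$. In both cases, $k=b(z)-b(x)$ satisfies $m<k\le6m$. Finally, we lower $a(x)$ to $a(z)$ by Lemma~\ref{lem:mono}, and obtain $x-z=-ku'$.\qed
\end{proof}

\begin{proposition}\label{prop:sandwich}
For every $r\in\N$, we have $W_r\subseteq M_r\subseteq W_{r+C}$.
\end{proposition}

\begin{proof}
If the second inclusion fails, there is a conflict with $x=y$. Choose a conflict of least rank among those for which we can write
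\[
x-y=\sum_{u\in U}\lambda_u u\quad\text{with integers } 0\le\lambda_u\le6m.
\]
We have $\|x-y\|\le 96L^5$, so the rank is positive by~\eqref{eq:far}. A joint move gives a conflict of smaller rank, in which at most one coefficient $\lambda_{u'}$ has increased, by some $j\le m$. By minimality, this coefficient now lies in $(6m,7m]$. In particular $j>0$, so the new vector $x$ is of the form $au+bu'$ with $a\ge0$ and $K-m\le b\le K$. Lemma~\ref{lem:catch} applies, and brings the coefficient back into $[0,6m]$ without increasing the rank. This contradicts minimality.\qed
\end{proof}

It remains to solve the relaxed game. We use the standard argument by Dickson's lemma, with explicit bounds.

\begin{theorem}\label{th:approx}
Given a game of dimension two under the $\Z$ semantics, $q\in A$ and $x\in\Z^2$, one can compute an integer $r$ with $r\le\delta(q,x)\le r+130L^5$ in time $(\|x\|+1)^{O(1)}\,2^{\mathrm{poly}(L)}$. For short-ranged games and $x$ in binary, this is exponential time.
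\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sandwich}, we may return the least $r\le\|x\|+L$ with $(q,x)\in M_r$. Let $N=|Q||U|$. Every relaxed move has norm at most $\rho=(m+1)L$. We show that a play from $(q,x)$ in which the rank decreases at each move stays within the radius $(4N\rho)^{N+1}\max(K,\|x\|)$. Membership in $M_r$ is then decided by solving a finite reachability game of the required size.

By Lemma~\ref{lem:mono}, the play never visits $(p,y)$ and later $(p,y')$ with $y\preceq y'$. A \emph{record} is a configuration of positive rank whose vector has a larger norm than all earlier ones. Its larger coordinate exceeds $K$. Colour each record by its location and by a sector that contains it. Two records of the same colour cannot have their smaller coordinate on the same vector of $U$ and with the same value. Hence, for every $h$, at most $2N(h+1)$ records have their smaller coordinate in $[0,h]$.

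A \emph{leader} is the first record of its colour with both coordinates at least $K$. There are at most $N$ leaders. Every later record of the same colour has a coordinate below the norm of the leader. Let $h_j$ be the maximum of $K$, $\|x\|$ and the norms of the first $j$ leaders. Before the $(j+1)$-th leader, or until the end if there is none, all records have their smaller coordinate in $[0,h_j]$. The maximal norm grows by at most $\rho$ at a time. Up to that point included, all norms are thus at most $h_j+2N\rho(h_j+1)\le4N\rho h_j$. The bound follows.\qed
\end{proof}

\section{Large objectives in dimension two}

In this section, \emph{bounded} means bounded by a number that is computable from the game and independent of $r$. An \emph{$n$-line} is a line through a lattice point with a direction in $B_n$. A set that depends on $r$ is \emph{thin} if it is covered by $n$ $n$-lines, for a bounded $n$. The lattice points within a bounded distance of these lines form a thin set again. The \emph{frontier} of $X\subseteq\Z^2$ is the set of all $x$ such that $x+B_1$ meets both $X$ and its complement.

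We first prove that the frontiers of $M_r$ are thin, and then that winning sets with thin frontiers are periodic along them. A set of this kind is described by boundedly many integers, over which a Presburger formula can quantify.

\subsection{The frontier of the relaxed game}

Fix $r$ and an ordered pair $(u,u')$ of adjacent vectors. Put $w=u+u'$ and $t(x)=a(x)-b(x)$, so that $x=t(x)u+b(x)w$. We work in the half-sector $t,b\ge0$, and view $t$ as the abscissa and $b$ as the height. By Lemma~\ref{lem:fan}, every nonzero $c\in B_L$ has $t(c)\ne0$, and its \emph{slope} $b(c)/t(c)$ lies in $[-1,0]$. Let
\[
0=s_1>s_2>\dots>s_\nu=-1
\]
be the slopes of these vectors.

To treat the objective like a location, we introduce a symbol $\top$ with $M_r(\top)=B_r$. We add an edge $(q_f,0,\top)$ and a loop on $\top$, labelled by a unit vector parallel to the side of the unit square that crosses the interior of the sector. Put $\mu=6m$. If $c$ is the effect of a path with at most $|Q|+1$ edges in this extended graph, then
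\begin{equation}\label{eq:mu}
|t(c)|\le\mu\quad\text{and}\quad|b(c)-s\,t(c)|\le\mu\ \text{ for all }s\in[-1,0].
\end{equation}
Simple cycles still have their effects in $B_L$.

For $q\in Q\cup\{\top\}$ and $t\in\N$, let
\[
f_q(t)=\sup\bigl(\{b\ge R\mid tu+bw\in M_r(q)\}\cup\{R-1\}\bigr).
\]
The sets $M_r(q)$ are downward closed for $\preceq$. Hence, for $b\ge R$, we have $tu+bw\in M_r(q)$ if and only if $b\le f_q(t)$. For the same reason, $f_q(t)-1\le f_q(t+1)\le f_q(t)$. In particular, $f_q$ is finite everywhere or nowhere. If it is finite, its \emph{graph} is the set of the points $tu+f_q(t)w$.

\begin{lemma}\label{lem:sep}
Let $x,y$ be points of the graph of $f_q$ with abscissas at least $\mu$ and heights at least $R+\mu$. There is an edge $(q,v,q')$ such that $f_{q'}$ is finite, $x+v$ is on or below its graph, and $y+v$ is on or above its graph. Moreover, unless $q'=\top$, the rank of $(q',x+v)$ is smaller than that of $(q,x)$.
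\end{lemma}

We say that such an edge \emph{separates} $(q,x,y)$.

\begin{proof}
We have $x\in M_r(q)$ and $y+w\notin M_r(q)$, and we need an edge that preserves both facts. If $q=\top$, take the loop, which does not change the norms. If $(q,x)$ has rank zero, then $q=q_f$ and $x\in B_r$, because $\|x\|>R$; take the edge to $\top$. Otherwise, make a joint move with $X=M_r$. Both coordinates of $x$ exceed $K+m$, so $x+v$ is the only outcome.\qed
\end{proof}

We now eliminate the slopes one after the other. A \emph{bundle} of order $i$ and width $\kappa\ge0$ consists of a finite interval $J\subseteq\N$ and a set $P\subseteq Q\cup\{\top\}$ such that, for every $q\in P$, the function $f_q$ is finite and:
\begin{enumerate}
\item[(a)] $f_q(t)-f_q(t')\le s_i(t-t')+\kappa$ for all $t'\le t$ in $J$;
\item[(b)] if $x,y$ are as in Lemma~\ref{lem:sep}, and their abscissas lie in $J$ at distance at least $\mu$ from its ends, then $(q,x,y)$ is separated by an edge that leads into $P$;
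\item[(c)] if $i>1$, then $f_q\ge R+\mu$ on $J$.
\end{enumerate}
Any finite interval of $\N$, together with all $q$ such that $f_q$ is finite, is a bundle of order $1$ and width $0$.

Fix a bundle of order $i<\nu$. Define two linear forms and a positive number by
\[
h=b-s_i t,\qquad g=b-s_{i+1}t,\qquad \gamma=s_i-s_{i+1},
\]
so that $g=h+\gamma t$. The functions $h_q(t)=f_q(t)-s_it$ are $1$-Lipschitz. Let $H$ consist of the values of the $h_q$, for $q\in P$, at the two ends of $J$, and also of $R$ if $i=1$. Put $D=\kappa+2\mu$. The next lemma says that the slope $s_i$ can only be followed near the levels in $H$.

\begin{lemma}\label{lem:slope}
Let $q_0\in P$, and let $x_0,y_0$ be points of the graph of $f_{q_0}$ over $J$ with $t(y_0)<t(x_0)$. Suppose that every point of the closed real interval between $h(x_0)$ and $h(y_0)$ is at distance more than $D$ from $H$. Then $g(x_0-y_0)\le\kappa+\mu$.
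\end{lemma}

\begin{proof}
Write $x\sqsubseteq x'$ if $h(x)\le h(x')$ and $g(x)\le g(x')$. This is a partial order, and $w\sqsupseteq0$. No slope lies strictly between $s_{i+1}$ and $s_i$, so every $c\in B_L$ satisfies $c\sqsupseteq0$ or $c\sqsubseteq0$.

Consider the finitely many triples $(q,x,y)$ where $q\in P$ and $x,y$ are on the graph of $f_q$ over $J$. Call such a triple \emph{bad} if
\[
g(x-y)>\kappa+\mu\quad\text{and}\quad t(y)<t(x).
\]
A bad triple has $h(x-y)\le\kappa$, by~(a). Conversely, a triple with $g(x-y)>\kappa+\mu\ge h(x-y)$ is bad.

Suppose that $(q_0,x_0,y_0)$ is bad. Starting from it, we alternate two operations.
\begin{itemize}
\item \emph{Optimise.} As long as there is a different bad triple $(q,\bar x,\bar y)$ with $\bar x\sqsupseteq x$ and $\bar y\sqsubseteq y$, pass to it.
\item \emph{Move.} Take a separating edge $(q,v,q')$ with $q'\in P$. Raise $x+v$ and lower $y+v$, along $w$, to the graph of $f_{q'}$. The new triple is bad.
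\end{itemize}
We check that the first $|Q|+1$ moves are possible. By~\eqref{eq:mu}, the current triple satisfies $h(x)\ge h(x_0)-\mu$ and $h(y)\le h(y_0)+\mu$. Since $h(x)\le h(y)+\kappa$, both $h(x)$ and $h(y)$ lie in $[h(x_0)-\mu-\kappa,\ h(y_0)+\mu+\kappa]$. They are thus at distance more than $\mu$ from $H$. As $h_q$ is $1$-Lipschitz, the abscissas are at distance more than $\mu$ from the ends of $J$. The heights are at least $R+\mu$: for $i>1$ this is~(c), and for $i=1$ it follows from $R\in H$ and $f_q\ge R-1$. Hence (b) applies.

At the first repetition of a location, we have two optimised triples $(q,x_1,y_1)$ and $(q,x_2,y_2)$, and a simple cycle between them with an effect $c\in B_L$. They satisfy
\[
x_2\sqsupseteq x_1+c,\qquad y_2\sqsubseteq y_1+c .
\]

Suppose that $c\sqsupseteq0$. Then $g(x_2-y_1)\ge g(x_1-y_1)$, and $h(x_2-y_1)\le h(x_2-y_2)+h(c)\le\kappa+\mu$. So $(q,x_2,y_1)$ is bad, and optimality gives $x_2=x_1$. Now $x_2-x_1$ is the sum of $c$ and of the corrections made to $x$, all of which are $\sqsupseteq0$. Hence all these terms are zero. As $c=0$, the cycle is not the loop on $\top$. The rank therefore decreases at every move from $(q,x_1)$ back to itself, which is absurd.

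Suppose that $c\sqsubseteq0$ and $c\ne0$. Then $g(x_1-y_2)\ge g(x_1-y_1)$, and $h(x_1-y_2)\le h(x_2-y_2)-h(c)\le\kappa+\mu$. So $(q,x_1,y_2)$ is bad, with $y_2\sqsubseteq y_1$ and $y_2\ne y_1$. This contradicts optimality.\qed
\end{proof}

\begin{proposition}\label{prop:thin}
For every $q\in Q$, the frontier of $M_r(q)$ is thin.
\end{proposition}

\begin{proof}
We first show, by downward induction on $i$, that in a bundle of order $i$ and bounded width, the graphs over $J$ are thin, with a bound independent of $J$. If $i=\nu$, then $f_q(t)+t$ is nondecreasing, and it increases by at most $\kappa$ by~(a). So each graph stays near one line.

Let $i<\nu$, and put $d_q(t)=\dist(h_q(t),H)$. Call $t\in J$ \emph{transient} if $D<d_q(t)\le D+\mu$ for some $q\in P$. The reals whose distance to $H$ lies in $(D,D+\mu]$ form at most $2|H|$ intervals, of length at most $2\mu$. If $h_q(t)$ and $h_q(t')$ lie in the same one, Lemma~\ref{lem:slope} gives $\gamma|t-t'|\le\kappa+3\mu$. Hence boundedly many abscissas are transient, and the points of the graphs over them form a thin set.

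Removing these abscissas leaves boundedly many intervals $J'$. On each of them, since $d_q$ is $1$-Lipschitz, every $q\in P$ satisfies $d_q\le D$ throughout or $d_q>D+\mu$ throughout. In the first case, the graph over $J'$ stays near the lines $h=\xi$ with $\xi\in H$, so it is thin. Let $P'$ be the set of all $q$ in the second case. It suffices to show that $J'$ and $P'$ form a bundle of order $i+1$ and width $\kappa+\mu$.

Let $q\in P'$. The set $h_q(J')$ lies in a single component $\Gamma$ of $\{\xi\in\R\mid\dist(\xi,H)>D\}$, at distance more than $\mu$ from the complement of $\Gamma$. Lemma~\ref{lem:slope} therefore gives~(a). Property~(c) is inherited if $i>1$, and follows from $R\in H$ if $i=1$. For~(b), take a separating edge $(q,v,q')$ with $q'\in P$. The abscissas of $x+v$ and $y+v$ lie in $J'$, and
\[
h_{q'}(t(x+v))\ge h(x)-\mu,\qquad h_{q'}(t(y+v))\le h(y)+\mu .
\]
If $q'\notin P'$, then $h_{q'}(J')$ avoids $\Gamma$. As $h_{q'}$ is $1$-Lipschitz, this set lies entirely below or entirely above $\Gamma$, which contradicts one of the two inequalities. So $q'\in P'$, and the induction is complete.

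Consequently, if $f_q$ is finite, every finite part of its graph is covered by $n$ $n$-lines, for one bounded $n$. A point lies on finitely many $n$-lines, so by K\H{o}nig's lemma the whole graph is covered by $n$ $n$-lines.

Finally, let $x$ be a frontier point of $M_r(q)$ in the half-sector. If $t(x)<\mu$ or $b(x)<R+\mu$, it is near $\R w$ or $\R u$. Otherwise, $f_q$ is finite and $|b(x)-f_q(t(x))|\le2\mu$. The $2|U|$ half-sectors cover the plane, so the frontier is thin.\qed
\end{proof}

\subsection{Periodicity along the frontier}

A finite set of lines divides the plane into \emph{faces}: two points are in the same face if, for each line, they are both on it or both strictly on the same side. A set $X$ of configurations is \emph{$n$-simple} if there are at most $n$ $n$-lines and an integer $p\in[1,n]$ such that membership of $x$ in each $X(q)$ depends only on the face of $x$ and on $x$ modulo $p$.

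\begin{lemma}\label{lem:simple}
Let $X$ be $M_r$ or $W_r$, where $r$ ranges over some set of radii. If the frontiers of all sets $X(q)$ are thin, then $X$ is $n$-simple for a bounded $n$.
\end{lemma}

\begin{proof}
Let $\Lambda_0$ consist of lines that cover the frontiers, the lines through the sides of $B_r$ and $B_R$, the lines $\R u$ for $u\in U$, and the lines $b(x)=K+j$ for $0\le j\le m$ and all ordered adjacent pairs. In both games, the \emph{rules} at a configuration, that is, membership in the objective and the possible displacements, depend only on the location and on the face for $\Lambda_0$. Let $\Lambda$ consist of all lines through lattice points that are parallel to a line of $\Lambda_0$ and at distance at most $1$ from it. The size of $\Lambda$ is bounded.

Let $x,y$ be lattice points in the same two-dimensional face of $\Lambda$. The segment between them stays at distance more than $1$ from the lines of $\Lambda_0$. Rounding it gives a lattice path, with steps in $B_1$, that avoids the frontiers. So each $X(q)$ is constant on each two-dimensional face.

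Now let $u$ be the primitive direction of a line of $\Lambda$, and complete it to a basis $(u,u^*)$ of $\Z^2$ of bounded norm. The lines $\R u+ju^*$ are \emph{rows}, and the lines $ju+\R u^*$ are \emph{columns}, for $j\in\Z$. Let $S$ be the set of the rows that belong to $\Lambda$. Let $S'\supseteq S$ also contain the rows that are reachable from $S$ in one move. Let $\rho\ge1$ bound the change of the column index in one move. Discard each column whose index is within $\rho$ of the (real) index of a crossing between a row of $S'$ and a non-parallel line of $\Lambda$. Boundedly many columns are discarded, and the others form boundedly many intervals, possibly infinite.

Fix such an interval, and restrict the game to its columns and to the rows of $S$. A move that leaves this strip ends the play, and Reacher wins it if it lands in $X$. The winning set of the restricted game is the trace of $X$ on the strip. Its rules are invariant under translation by $u$. So are the results of the moves that leave the rows of $S$, because each row of $S'\setminus S$ is met within a single two-dimensional face.

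We use the crossing argument for two-way automata \cite{She}. Group the columns into consecutive blocks of $\rho$ columns, and discard any remainder. The configurations of each block are copies of one bounded set $F$, and a move stays in its block or enters a neighbouring one. For $Y\subseteq F$, let $\ell_k(Y)\subseteq F$ be the winning part of block $k-1$ when entering block $k$ ends the play, with a win exactly on $Y$. Then $\ell_{k+1}(Y)$ is the least $Z\subseteq F$ that contains the objective and every configuration from which Reacher can force, in one move, a winning exit, $\ell_k(Z)$ in the block to the left, $Z$ in the same block, or $Y$ in the block to the right. Thus $\ell_{k+1}$ is a fixed function of $\ell_k$. As there are boundedly many maps $2^F\to2^F$, the sequence $(\ell_k)$ has bounded preperiod and period. It is constant if there is no leftmost block. The symmetric statements hold for the maps defined from the right. The trace of $X$ on block $k$ is determined by the two maps at $k$, again as a least fixed point. Hence, except on boundedly many blocks at the ends, it is periodic in $k$ with a bounded period.

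For each direction $u$, add to $\Lambda$ the discarded columns and the columns of the exceptional blocks. Let $p$ be the product of all periods, counted in columns. A face of the new set of lines is a point, or lies in a two-dimensional face of $\Lambda$, or lies in a periodic part of a row. In every case, membership in $X(q)$ on this face depends only on the vector modulo $p$.\qed
\end{proof}

\subsection{Decidability}

For a fixed $n$, an $n$-simple set is specified by finitely many choices (the directions, the period and a membership table) and by $n$ integers that give the positions of the lines. Being Pre-closed is a first-order property of these integers. For each $q$, we can therefore construct a Presburger formula $\Phi_{n,q}(x,r)$ that says:
\begin{quote}
$(q,x)$ belongs to every $n$-simple Pre-closed set that contains $\{q_f\}\times B_r$.
\end{quote}
This formula holds whenever $(q,x)\in W_r$. We use it twice, first to approximate $\delta$ and then to define $W_r$.

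\begin{theorem}\label{th:shape}
From a game of dimension two under the $\Z$ semantics, one can compute an integer $C'$ and, for each $q\in A$, a function $\varphi_q:\R^2\to\R$ that is linear with rational coefficients on each of finitely many rational cones covering the plane, such that
\[
|\delta(q,x)-\varphi_q(x)|\le C'\quad\text{for all }x\in\Z^2 .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:thin} and Lemma~\ref{lem:simple}, we can compute $n$ such that all sets $M_r$ are $n$-simple. They are Pre-closed, so $\Phi_{n,q}(x,r)$ implies $(q,x)\in M_r\subseteq W_{r+C}$. Let $\delta'(x)$ be the least $r$ that satisfies $\Phi_{n,q}(x,r)$. This function is effectively Presburger-definable, and $\delta'(x)\le\delta(q,x)\le\delta'(x)+C$.

By quantifier elimination, we can compute finitely many rational lines and an integer $p$ such that $\delta'$ is affine, with rational coefficients, on the points of $p\Z^2$ in each face. The axes and the parallels to these lines through the origin cut the plane into closed cones. For each such cone $\sigma$, we can find $z\in\Z^2$ such that $z+\sigma+[-p,p]^2$ lies in one face. On $\sigma$, let $\varphi_q$ be the linear part of $\delta'$ on that face. Every lattice point of $\sigma$ is within $\|z\|+p$ of a point of $p\Z^2$ in the face. By~\eqref{eq:delta}, the difference $\delta(q,\cdot)-\varphi_q$ is thus bounded on $\sigma\cap\Z^2$. In particular, the linear forms of neighbouring cones agree on their common ray.\qed
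\end{proof}

\begin{theorem}\label{th:main}
From a game of dimension two under the $\Z$ semantics, one can compute an integer $r_0$ and, for each $q\in Q$, a Presburger formula that defines
\[
\{(x,r)\mid r\ge r_0\text{ and }(q,x)\in W_r\}.
\]
In particular, $W_r$ is effectively semilinear for $r\ge r_0$. The winner is decidable from the game, the initial configuration and any radius $r\ge r_0$.
\end{theorem}

\begin{proof}
Put $r_0=C'+1$ and let $r\ge r_0$. If $q\notin A$, then $W_r(q)$ is empty. Let $q\in A$, and let $x$ be a frontier point of $W_r(q)$. By~\eqref{eq:delta} we have $\delta(q,x)\in\{r,r+1\}$, so
\[
0<r-C'\le\varphi_q(x)\le r+1+C' .
\]
The linear form that gives $\varphi_q$ on the cone of $x$ is therefore nonzero, and $x$ lies on one of boundedly many of its level lines. So the frontiers of $W_r$ are thin for $r\ge r_0$. By Lemma~\ref{lem:simple}, we can compute $n$ such that all these sets $W_r$ are $n$-simple. For this $n$ and $r\ge r_0$, the formula $\Phi_{n,q}(x,r)$ holds if and only if $(q,x)\in W_r$.\qed
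\end{proof}

Theorem~\ref{th:shape} also gives information about the original objective. Although membership in $W_0(q)$ is undecidable, this set lies within a bounded distance of the zero set of $\varphi_q$, which is a computable finite union of rational cones. From every lattice point of these cones, Reacher can come within $C'$ of the origin. Moreover, one can decide whether some radius lets him win from $q$ with every initial vector, since this holds if and only if $q\in A$ and $\varphi_q=0$.

\section{Undecidable cases}

We use deterministic two-counter machines. It is undecidable whether such a machine halts from $(0,0)$, and there is a fixed machine for which it is undecidable, given $k$, whether it halts from $(k,0)$ \cite{Min}.

\subsection{Dimension three}

With a third counter, a game can apply linear maps to the first two. We store the configuration of a machine in their ratio, and we magnify both of them so quickly that the errors permitted by the radius have a small sum.

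\begin{theorem}\label{th:three}
There is an absolute constant $c\ge1$ with the following property. From a two-counter machine, one can compute a short-ranged game of dimension three and a location $q_0$ such that, under the $\Z$ semantics, for all $k\ge0$ and $n\ge1$,
\[
\delta\bigl(q_0,(2^kn,n,0)\bigr)\
\begin{cases}
=0&\text{if the machine halts from }(k,0),\\
>n/\bigl(10c(1+2^k)\bigr)&\text{otherwise.}
\end{cases}
\]
Hence there is a game of dimension three in which $W_r$ is undecidable for every $r$. Moreover, no algorithm computes $\delta(q,x)$ up to the error $\|x\|/(60c)$ plus a constant computable from the game.
\end{theorem}

\begin{proof}
Unspecified labels are zero, and $q_f$ has only a self-loop. Long edges can be split at the end of the construction, as the new locations differ from $q_f$.

For $i\in\{1,2,3\}$, the Reacher location $\mathrm{check}_i$ has an edge to $q_f$, and loops that increment or decrement either counter other than the $i$-th. For a vector $v$ with $v_i=-1$, the gadget $T(i,v)$ is a Reacher location with loops $v$ and $-v$, followed by an Opponent location that either continues or goes to $\mathrm{check}_i$. A strategy that wins for the radius $r$ must leave the loops with $|x_i|\le r$. The gadget then maps $x$ to $x+x_iv$, up to an error of norm at most $r\|v\|$.

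For $(\alpha,\beta)\in\{(2,0),(3,0),(\frac12,0),(\frac13,0),(1,-1)\}$, let $S(\alpha,\beta)$ be the sequence
\[
T(1,(-1,0,60\alpha)),\ \ T(3,(1,0,-1)),\ \ T(2,(60\beta,-1,60)),\ \ T(3,(0,1,-1)).
\]
Played exactly, it maps $(x_1,x_2,0)$ to $(60(\alpha x_1+\beta x_2),60x_2,0)$. Suppose that it is entered with $|x_3|\le r$, under a strategy that wins for the radius $r$. Then the result differs from this vector by at most $cr$, for an absolute constant $c$, and it satisfies $|x_3|\le r$ again.

We represent the machine counters $(n_1,n_2)$ by $N=2^{n_1}3^{n_2}$, which is meant to equal the ratio $\xi=x_1/x_2$. Before each instruction, Reacher announces a residue $j$ modulo $6$. Opponent may \emph{challenge} it. Reacher then runs $S(1,-1)$ as many times as he likes, provided that this number is congruent to $j$ modulo $6$, and enters $\mathrm{check}_1$. Without a challenge, the game reads from $j$ which machine counters are zero. It runs the gadget $S(\alpha,0)$ that performs the instruction, if the counters change, and proceeds to the next instruction. At the halting instruction, Reacher may adjust all counters freely and go to $q_f$. If the machine halts, exact play with true announcements wins for the radius $0$.

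Suppose that the machine does not halt, and that Reacher has a winning strategy for a radius $r\le n/(10c(1+2^k))$. Put $\theta=cr(1+|\xi|)/x_2$. Initially $x_2>0$ and $\theta\le1/10$. Whenever this holds, a gadget $S(\alpha,\beta)$ yields new values with
\[
x_2'\ge50x_2,\qquad |\xi'-(\alpha\xi+\beta)|\le\frac{cr(1+|\alpha\xi+\beta|)}{50x_2}\le\frac{\theta}{10}.
\]
It follows that $1+|\xi'|\le4(1+|\xi|)$ and $\theta'\le\theta/10$. So the errors made on the ratio by the gadgets of a play sum to at most $1/90$. A challenge must end with $|x_1|\le r$, hence with $|\xi|\le1/10$. Therefore, whenever $j$ is announced, $\xi$ is within $1/9$ of $j+6\Z$.

Consider the play in which Opponent never checks or challenges. If $|\xi-N|<1/2$ at an announcement, then $N\equiv j\pmod 6$ and $|\xi-N|\le1/9$. The correct instruction is thus performed, and $|\xi-N|\le1/3+1/90<1/2$ at the next announcement. By induction, the play follows the machine and never visits $q_f$. This is a contradiction.

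For the first consequence, use a fixed machine with an undecidable halting problem, and choose $n$ large in terms of $k$ and $r$. For the second, take $k=0$ and choose $n$ large in terms of the constant.\qed
\end{proof}

\subsection{Fixed radius and VASS semantics}

The remaining two hypotheses of Theorem~\ref{th:main} are needed because of known constructions \cite{Rei,ABd,BJK}.

\begin{proposition}
In dimension two, the winner is undecidable under the $\Z$ semantics for every fixed radius, when the game is part of the input. Under the VASS semantics, there is a game of dimension two in which the winner is undecidable for every radius.
\end{proposition}

\begin{proof}
The first statement holds for the radius $0$ \cite{Rei}. If the labels and the initial vector are multiplied by $r+1$, then $0$ is the only vector of $B_r$ that a play can visit.

For the second, Reacher executes a fixed two-counter machine, and the semantics forbids him to decrement a zero counter. When he claims that a counter is zero, Opponent has an edge that decrements it and leads to a sink other than $q_f$. This edge is enabled exactly when the claim is false. At the halting instruction, Reacher empties the counters and goes to $q_f$. He wins for the radius $0$ if the machine halts, and otherwise he cannot force $q_f$ at all.\qed
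\end{proof}

\section{Conclusion}

For each two-dimensional counter reachability game over the integers, undecidability is confined to the radii below a computable threshold. Above this threshold, one Presburger formula per location describes all winning sets. This separates dimension two from dimension three, and the $\Z$ semantics from the VASS semantics, although all these cases are undecidable for an exact objective.

The error in Theorem~\ref{th:approx} is polynomial in $L$, whereas our threshold $r_0$ comes from quantifier elimination, and we have not estimated it. We do not know whether a polynomial threshold suffices, nor whether the exponential running time in Theorem~\ref{th:approx} is necessary.

\begin{thebibliography}{14}

\bibitem{Rei}
J.~Reichert. On the complexity of counter reachability games. In \emph{RP 2013}; arXiv:1307.5004. Journal version in \emph{Fundamenta Informaticae} 143, 2016.

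\bibitem{BJK}
T.~Br\'azdil, P.~Jan\v{c}ar, and A.~Ku\v{c}era. Reachability games on extended vector addition systems with states. In \emph{ICALP 2010}; arXiv:1002.2557.

\bibitem{Hun}
P.~Hunter. Reachability in succinct one-counter games. In \emph{RP 2015}; arXiv:1407.1996.

\bibitem{JOS}
P.~Jan\v{c}ar, P.~Osi\v{c}ka, and Z.~Sawa. Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753, 2020.

\bibitem{ABd}
P.~A. Abdulla, A.~Bouajjani, and J.~d'Orso. Monotonic and downward closed games. \emph{Journal of Logic and Computation} 18(1):153--169, 2008.

\bibitem{AAH}
P.~A. Abdulla, M.~F. Atig, P.~Hofman, R.~Mayr, K.~Narayan Kumar, and P.~Totzke. Infinite-state energy games. In \emph{CSL-LICS 2014}; arXiv:1405.0628.

\bibitem{SZ}
I.~Sa\u{g}lam and G.~Zetzsche. Infinite-state games with energy objectives beyond counters. arXiv:2605.05935, 2026.

\bibitem{AC}
P.~A. Abdulla and K.~\v{C}er\={a}ns. Simulation is decidable for one-counter nets. In \emph{CONCUR 1998}, LNCS 1466, pages 253--268.

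\bibitem{JMS}
P.~Jan\v{c}ar, F.~Moller, and Z.~Sawa. Simulation problems for one-counter machines. In \emph{SOFSEM 1999}.

\bibitem{HLMT}
P.~Hofman, S.~Lasota, R.~Mayr, and P.~Totzke. Simulation problems over one-counter nets. \emph{Logical Methods in Computer Science} 12(1), 2016.

\bibitem{GG}
J.~Gravner and D.~Griffeath. Threshold growth dynamics. \emph{Transactions of the American Mathematical Society} 340:837--870, 1993.

\bibitem{BSU}
B.~Bollob\'as, P.~Smith, and A.~Uzzell. Monotone cellular automata in a random environment. \emph{Combinatorics, Probability and Computing} 24(4), 2015.

\bibitem{She}
J.~C. Shepherdson. The reduction of two-way automata to one-way automata. \emph{IBM Journal of Research and Development} 3(2):198--200, 1959.

\bibitem{Min}
M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\end{thebibliography}
\end{document}
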